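# Reconstruction limit of compressed sensing for sparse autoregressive signals: Universality, unit roots and Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autoregressive signals of arbitrary fixed order whose innovations occur independently with density $\rho$ and have ergodic, non-constant signs independent of their times. The signal is reconstructed from i.i.d. Gaussian measurements by minimizing the $\ell_1$-norm of its innovations. We prove that, as $\rho\to0$, the critical compression rate $\alpha_c$ is governed by the roots of the characteristic polynomial on the unit circle. Without such roots, $\alpha_c\sim2\rho\ln(1/\rho)$, yet $\alpha_c$ lies strictly below the Donoho–Tanner curve. If their largest multiplicity is $m\ge2$, then $\alpha_c$ has order $\rho^{1/m}$. If they are simple, the leading term is given by an explicit arithmetic function of their frequencies. For almost every choice of $q$ frequencies it is $\frac4{q+4}\rho\ln(1/\rho)$. For one oscillator of irrational frequency, $\alpha_c/(\rho\ln(1/\rho))$ converges if and only if the frequency has irrationality exponent 2.

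## Introduction

Compressed sensing recovers a structured signal $x^0\in\mathbb R^N$ from $P<N$ linear measurements
$$y=Fx^0 .$$
Throughout this article $F$ has i.i.d. centered Gaussian entries, and $N\to\infty$ with $P/N\to\alpha$. In the basic setting the entries of $x^0$ are independently nonzero with probability $\rho$. Then $\ell_1$-norm minimization succeeds above, and fails below, the Donoho–Tanner curve [1,2]
$$\alpha_0(\rho)=\min_{\lambda\ge0}\big\{\rho(1+\lambda^2)+(1-\rho)\,\mathbb E(|G|-\lambda)_+^2\big\}\sim2\rho\ln(1/\rho)\quad(\rho\to0),\tag{1}$$
where $G$ is standard normal. The same curve governs many other matrix ensembles [3,4].

Takeda and Kabashima [5] asked how far this universality extends. They evaluated the reconstruction limit of a first-order sparse autoregressive source by the replica method and Monte Carlo sampling, and found it slightly above (1) at $\rho=1/2$. They left open a necessary and sufficient condition for universality, and proposed the higher-order models SAR($k$) for future study.

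The threshold of a convex program is now known to be the statistical dimension of a cone [6], so the difficulty lies in evaluating that dimension. For first differences it has been related to a denoising risk [7,8] and bounded for worst-case and for well-separated jumps [9,10]. Upper bounds are available for general analysis operators [11] and, in denoising, for higher differences [12,13]. These works do not determine the sparse asymptotics for a general autoregressive filter.

We do so here for every fixed filter, when the innovations occur at independent times and have ergodic, non-constant signs independent of those times. Let $m$ be the largest multiplicity of a root of the characteristic polynomial on the unit circle. As $\rho\to0$ we obtain:

| Unit roots | Typical signals | $\alpha_c$ |
|---|---|---|
| none | damped responses | $\sim2\rho\ln(1/\rho)$, strictly below (1) |
| simple | piecewise constant, seasonal or sinusoidal | $\sim\rho H(\rho)$, with $H$ given by (8) |
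| $m\ge2$ | splines | of order $\rho^{1/m}$ |

The second row is the main finding. The function $H$ counts the time scales on which all undamped modes return close to their initial phase. The reconstruction limit therefore depends on how well the frequencies can be approximated by rationals. Within this class of sources the table also decides universality: (1) holds to leading order exactly when there is no unit root, and no nontrivial filter reproduces the whole curve.

## Dual analysis: A general guideline

Fix a real polynomial $a(z)=\sum_{j=0}^ka_jz^j$ with $k\ge1$ and $a_0a_k\ne0$. Put $(Ax)_t=\sum_ja_jx_{t-j}$. The reconstruction scheme is
$$\text{minimize }\ E(x)=\sum_{t=k+1}^N|(Ax)_t|\quad\text{subject to }Fx=Fx^0,\tag{2}$$
and it *succeeds* if $x^0$ is its unique solution. Rescaling $a$ does not change the scheme.

A *unit root* is a root $\zeta$ of $a$ with $|\zeta|=1$. We let $m$ be the largest multiplicity of a unit root, with $m=0$ if there is none. Write $(Sp)_t=p_{t+1}$, $\nabla=S-1$ and $M=a(S)=A^{\rm T}$. Norms of sequences are $\ell_2$-norms unless indicated. Positive constants $c,C$ never depend on $\rho$, $\lambda$ or $N$.

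Suppose that $\operatorname{sgn}(Ax^0)_t=s_t$, where $(s_t)_{t\in\mathbb Z}$ is stationary and ergodic with values in $\{0,\pm1\}$. Sites with $s_t\ne0$ are *knots*. Given $\lambda\ge0$, call a sequence $p$ *feasible* if
$$|p_t|\le\lambda\ \text{ for all }t,\qquad p_t=\lambda s_t\ \text{ at every knot}.$$
Let $(g_t)$ be i.i.d. standard normal and independent of $s$. We call $g-Mp$ the *residual*, and set
$$V_N(\lambda)=\min_{p\text{ feasible}}\sum_{t=1}^N(g-Mp)_t^2 .$$

**Proposition 1.** *The ratio $V_N(\lambda)/N$ converges, almost surely and in mean, to a constant $R(\lambda)$. There is a jointly stationary triple $(g,s,p)$ with $p$ feasible and $\mathbb E(g-Mp)_0^2=R(\lambda)$. If $R(\lambda)\to\infty$ as $\lambda\to\infty$, put*
$$\alpha_c=\min_{\lambda\ge0}R(\lambda).$$
*Then the success probability of (2) tends to 1 for $\alpha>\alpha_c$ and to 0 for $\alpha<\alpha_c$.*

*Proof.* The minimum defining $V_N$ is superadditive over adjacent intervals, and $\mathbb EV_N\le C(1+\lambda^2)N$. Kingman's theorem gives the limit. Shift a minimizer by a uniform element of $[1,N]$ and take a weak limit. This gives a stationary feasible triple with $\mathbb E(g-Mp)_0^2\le R(\lambda)$. The reverse inequality follows from the definition of $R$.

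For the threshold we use Theorem II and Section 4 of [6]. Suppose $x^0$ does not minimize $E$, and let
$$D_N(\lambda)=\operatorname{dist}^2(g,\lambda\,\partial E(x^0)),\qquad \delta=\mathbb E_g\min_{\lambda\ge0}D_N(\lambda).$$
The success probability is at least $1-\varepsilon$ if $P\ge\delta+\sqrt{8N\ln(4/\varepsilon)}$, and at most $\varepsilon$ if $P\le\delta-\sqrt{8N\ln(4/\varepsilon)}$.

The set $\lambda\partial E(x^0)$ consists of the vectors $Mp$ with $p$ feasible on $[k+1,N]$ and zero elsewhere. Hence $|\sqrt{D_N}-\sqrt{V_N}|\le C\lambda$. The functions $\sqrt{D_N/N}$ are convex and $C$-Lipschitz in $\lambda$, so their minima converge to $\sqrt{\alpha_c}$. Since $\min D_N\le\sum_{t=1}^Ng_t^2$, we get $\delta/N\to\alpha_c$ in probability. ∎

Thus any random feasible sequence bounds $R$ from above, and lower bounds can be read from the stationary triple.

Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals 1 on $[0,\frac12]$ and vanishes on $[1,\infty)$. Put $\chi_n(t)=\chi(t/n)$.

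**Lemma 2.** *There is an integer $j_0\ge1$, depending only on $a$, such that*
$$R(\lambda)\ge c\lambda^2\,\mathbb P(s_0s_{j_0}=-1)\qquad(\lambda\ge C).\tag{3}$$
*If $m\ge1$, then also*
$$R(\lambda)\ge c(1+\lambda)^{-2/(2m-1)}\qquad(\lambda\ge0).\tag{4}$$

*Proof.* By Dirichlet's theorem choose $j_0$ with $\sum_\zeta|\zeta^{j_0}-1|<2$, where the sum runs over the distinct unit roots. A solution of $Mp=0$ on $\mathbb Z$ with $|p|\le1$ has the form $\sum_\zeta b_\zeta\zeta^t$ with $|b_\zeta|\le1$. It therefore cannot satisfy $|p_0-p_{j_0}|=2$.

By compactness there is $n$ such that $\|Mp\|_{[-n,n]}\ge c\lambda$ whenever $p$ is feasible and $s_0s_{j_0}=-1$. On that event the residual has norm at least $c\lambda-\|g\|_{[-n,n]}$ on $[-n,n]$. Taking expectations gives (3).

For (4), take $u_t=\chi_n(t)\zeta^t$ with $\zeta$ of multiplicity $m$. Then $\|u\|\asymp\sqrt n$ and
$$|\langle Mp,u\rangle|\le\lambda\|Au\|_1\le C\lambda n^{1-m}.$$
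This is at most $\|u\|/2$ for some $n\le C(1+\lambda)^{2/(2m-1)}$. For the stationary triple it follows that $\|u\|^2/4\le\mathbb E|\langle g-Mp,u\rangle|^2\le2nR(\lambda)\|u\|^2$. ∎

The next lemma attains the order (4) in the absence of knots, in a form that can be localized.

**Lemma 3.** *Let $m\ge1$, $\lambda\ge1$ and $\xi=\lambda^{2/(2m-1)}$. There is a sequence $p^{(\lambda)}$, depending only on $g$, such that $|p^{(\lambda)}|\le\lambda$ and, for every deterministic finitely supported $\psi$,*
$$\big(\mathbb E\|\psi g-M(\psi p^{(\lambda)})\|^4\big)^{1/2}\le C\big(\xi^{-1}\|\psi\|^2+\lambda^2\|\nabla^m\psi\|^2\big).\tag{5}$$

*Proof.* For a power of two $T$ above a suitable constant $T_0\ge2$, put $\Phi_T(\omega)=\sum_\zeta\chi(T|e^{i\omega}-\zeta|)$. For smaller $T$ put $\Phi_T=1$. Let $p^T$ be the result of applying the filter $(1-\Phi_T(\omega))/a(e^{i\omega})$ to $g$. Then $g-Mp^T$ has variance at most $C/T$.

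Let $\Delta(\omega)$ be the distance from $e^{i\omega}$ to the nearest unit root. Factoring $a$ gives, for $|\nu|\le\pi$,
$$\Big|\frac{a(e^{i(\omega+\nu)})}{a(e^{i\omega})}-1\Big|\le C\Big(\frac{|\nu|}{\Delta(\omega)}+\frac{|\nu|^m}{\Delta(\omega)^m}\Big).$$
Parseval's identity and integration over $\Delta\ge1/(2T)$ yield
$$\mathbb E\|M(\psi p^T)-\psi Mp^T\|^2\le C\big(T\|\nabla\psi\|^2+T^{2m-1}\|\nabla^m\psi\|^2\big).$$
Interpolating the first term, we obtain
$$\mathbb E\|\psi g-M(\psi p^T)\|^2\le C\big(T^{-1}\|\psi\|^2+T^{2m-1}\|\nabla^m\psi\|^2\big).\tag{6}$$

The difference $p^T-p^{T/2}$ is a sum of boundedly many modulated Gaussian sequences, each of variance at most $CT^{2m-1}$ and bandwidth at most $C/T$. Dudley's bound, summed over dyadic scales, shows that on an interval of length $2n\ge T$,
$$\mathbb E\max|p^T|\le CT^{m-1/2}\sqrt{\ln(4n/T)}.$$

Take a power of two $n$ with $n\le\xi<2n$. Take a nonnegative partition of unity $(\pi_b)$ with supports of length $2n$, bounded overlap, and $|\nabla^j\pi_b|\le Cn^{-j}$ for $j\le m$. Let $T_b\le n$ be the largest power of two for which $|p^{T_b}|\le\lambda$ on the support of $\pi_b$. It exists because $p^1=0$. Gaussian concentration gives $\mathbb P(T_b\le2^{-j}n)\le C\exp(-c2^j)$.

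Set $p^{(\lambda)}=\sum_b\pi_bp^{T_b}$, and apply (6) to $\psi\pi_b$ for each possible value of $T_b$. Cauchy–Schwarz, the equivalence of Gaussian moments and bounded overlap bound the left side of (5) by
$$C\sum_b\big(n^{-1}\|\psi\pi_b\|^2+n^{2m-1}\|\nabla^m(\psi\pi_b)\|^2\big).$$
The Leibniz rule and interpolation give (5). ∎

## Application: Sparse autoregressive models

### Model definition and main result

We define a SAR($k$) signal by
$$\sum_{j=0}^ka_jx^0_{t-j}=\eta_t\qquad(k<t\le N),\tag{7}$$
with arbitrary initial values and the following assumptions on the innovations $\eta_t$.

- The events $\eta_t\ne0$ are independent and have probability $\rho\in(0,1)$.
- The signs of the successive nonzero innovations form a stationary ergodic sequence, independent of their times. Its law does not depend on $\rho$, and consecutive signs differ with positive probability.

The magnitudes are arbitrary. The SAR(1) source of [5], with autoregression parameter less than 1, satisfies these assumptions with $a(z)=1-z$. We have $\mathbb P(s_0s_{j_0}=-1)\ge c\rho^2(1-\rho)^{j_0}$, so $\alpha_c$ exists by (3) and Proposition 1.

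Write $L=\ln(1/\rho)$. List the distinct unit roots as $e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_d}$. Let $\langle\!\langle y\rangle\!\rangle$ be the sup-norm distance from a vector $y$ to the nearest integer vector. Call an integer $1\le t\le1/\rho$ a *return time* if $\langle\!\langle t\theta\rangle\!\rangle^4\le\rho t$, and define
$$H(\rho)=\ln2\cdot\#\big\{i\ge0:\ [2^i,2^{i+1})\text{ contains a return time}\big\}.\tag{8}$$

**Theorem.** *Fix $a$ and the law of the signs, and let $\rho\to0$.*

1. *If $m=0$, then $\alpha_c\sim2\rho L$, and $\alpha_c<\alpha_0(\rho)$ for all sufficiently small $\rho$.*
2. *If $m=1$, then $\alpha_c=\rho\big(H(\rho)+O(L^{3/4})\big)$, and $cL\le H(\rho)\le L+1$.*
3. *If $m\ge2$, then $c\rho^{1/m}\le\alpha_c\le C\rho^{1/m}$.*

**Corollary.** *Suppose $m=1$. Let $\vartheta\in\mathbb R^q$ be a maximal subfamily of the $\theta_i$ that, together with 1, is linearly independent over $\mathbb Q$.*

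*(a) If $q=0$, then $\alpha_c\sim\rho L$.*

*(b) If $q\ge1$ and $\langle\!\langle t\vartheta\rangle\!\rangle\ge c_\varepsilon t^{-1/q-\varepsilon}$ for all $\varepsilon>0$ and integers $t\ge1$, then*
$$\alpha_c\sim\frac4{q+4}\,\rho L .$$

*(c) Let $a(z)=1-2\cos(2\pi\vartheta)z+z^2$, where $\vartheta$ is irrational with irrationality exponent $\mu\in[2,\infty]$. Then*
$$\liminf_{\rho\to0}\frac{\alpha_c}{\rho L}=\frac{3\mu-2}{4\mu-3},\qquad\limsup_{\rho\to0}\frac{\alpha_c}{\rho L}=\frac{\mu+2}{\mu+3},$$
*with the values $3/4$ and $1$ when $\mu=\infty$.*

The hypothesis of (b) holds for almost every $\vartheta$. By Schmidt's theorem it also holds when $\vartheta$ is algebraic [14]. In the proofs below, $\rho$ is always sufficiently small.

### No unit root

Here $M$ is invertible, and $z=M^{-1}g$ is a stationary Gaussian sequence. Its covariance operator $\Sigma=(AM)^{-1}$ has exponentially decaying entries $\Sigma(t)$. Normalize $a$ so that $\Sigma(0)=1$. Since $|a|$ is not constant on the unit circle,
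$$r=\max_{t\ne0}|\Sigma(t)|\in(0,1).$$

*Lower bound.* For the stationary triple, $z-p=M^{-1}(g-Mp)$. Hence $R(\lambda)\ge c\,\mathbb E(|G|-\lambda)_+^2$, which is much larger than $\rho L$ when $\lambda^2\le(2-\varepsilon)L$. Moreover,
$$-\lambda\rho=\mathbb E\,s_0(z-p)_0=\mathbb E\,(A^{-1}s)_0(g-Mp)_0,\qquad\mathbb E(A^{-1}s)_0^2=\rho+O(\rho^2).$$
Cauchy–Schwarz gives $R(\lambda)\ge\lambda^2\rho(1-O(\rho))$. Together these bounds yield $\alpha_c\ge(2-o(1))\rho L$.

*Upper bound.* Let $\lambda$ be the minimizer in (1), so that $\rho\asymp\lambda^{-3}e^{-\lambda^2/2}$. We show that
$$R(\lambda)\le\alpha_0(\rho)-c\Delta,\qquad\Delta=\lambda^{-4}e^{-\lambda^2/(1+r)}=\rho^{2/(1+r)+o(1)}.\tag{9}$$
The gain arises because correcting one violated constraint also helps its correlated neighbors.

Put $\hat z_t=z_t-\lambda s_t$ at knots and $\hat z_t=\operatorname{sgn}(z_t)(|z_t|-\lambda)_+$ elsewhere. Then $\mathbb E\hat z_t^2=\alpha_0(\rho)$. Define $v_1,\dots,v_N$ successively, with $v=0$ outside $[1,N]$. At a knot set $v_t=\hat z_t$. Elsewhere set
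$$b_t=\sum_{0<t-t'\le\lambda^4}\big(\operatorname{sgn}(\hat z_t)\Sigma(t-t')v_{t'}\big)_+,\qquad v_t=\operatorname{sgn}(\hat z_t)(|\hat z_t|-b_t)_+ .$$
Let $p$ be the coordinatewise projection of $z-\Sigma v$ onto the feasible set. Let $u$ be the restriction of $z-\Sigma v-p$ to $[1,N]$. Up to boundary terms, the squared residual is at most
$$\|M(\Sigma v+u)\|^2\le\langle v,\Sigma v\rangle+2\langle v,u\rangle+C\|u\|^2.\tag{10}$$

We discard contributions that are $o(\Delta)$ per site. Entries $\Sigma(t)$ with $|t|>\lambda^4$ can be discarded, so only the window $|t'-t|\le\lambda^4$ matters at $t$. All the variables above have $j$-th moments $O_j(\lambda^j)$. By Hölder's inequality, events of probability $O(\Delta\rho^c)$ can also be discarded.

Call a site $t'$ *hot* if $|z_{t'}|>\lambda$. With probability at most $\rho^{2-o(1)}$, the window contains two knots, or a knot and a hot site. We discard this event.

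Expand $\langle v,\Sigma v\rangle$ according to the larger index. A knot contributes $\hat z_t^2$. Any other site contributes at most
$$v_t^2+2|v_t|b_t=\hat z_t^2-\beta_t^2,\qquad\beta_t=\min(|\hat z_t|,b_t).$$
Choose $j>0$ with $|\Sigma(j)|=r$. If $t$ and $t-j$ are not knots and $\Sigma(j)\hat z_t\hat z_{t-j}>0$, then $b_t\ge r(|\hat z_{t-j}|-\beta_{t-j})$. Hence
$$\beta_t+\beta_{t-j}\ge r\min(|\hat z_t|,|\hat z_{t-j}|).$$
This situation occurs, with the minimum at least $1/\lambda$, with probability at least $c\lambda^{-2}e^{-\lambda^2/(1+r)}$. The first term of (10) therefore has mean at most $\alpha_0-c\Delta$ per site.

It remains to show that the terms containing $u$ are $o(\Delta)$. At a knot, $u_t=0$. Suppose the window contains one knot $t'\ne t$. Then $v_t=0$, and $|u_t|$ is the excess over $\lambda$ of $|z_t-\Sigma(t-t')(z_{t'}-\lambda s_{t'})|$. Only boundedly many $t'$ have $|\Sigma(t-t')|>r/2$. Summing Gaussian tails over $t'$ gives a contribution at most
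$$C\rho\lambda^{-3}\exp\Big(-\frac{\lambda^2(1-r)}{2(1+r)}\Big)\le C\Delta/\lambda^2 .$$

Finally, suppose the window contains no knot and $\sigma(z-\Sigma v)_t>\lambda$ for a sign $\sigma$. Let $J$ be the set of hot sites $t'\ne t$ in the window with $\sigma\Sigma(t-t')z_{t'}<0$. The definition of $v_t$ implies
$$\max\{-\lambda,\min(\sigma z_t,\lambda)\}+\sum_{t'\in J}|\Sigma(t-t')|\,|\hat z_{t'}|>\lambda,$$
so $J$ is nonempty. Put $\varepsilon=1/(2\sum_t|\Sigma(t)|)$. There are three cases.

- If $J=\{t'\}$, then either $|z_{t'}|>3\lambda$ or $\sigma(z_t-\Sigma(t-t')z_{t'})>\lambda$. The last variable is independent of $z_{t'}$, so the probability is at most $\rho^{2-o(1)}$.
- If $|J|\ge2$ and some $|\hat z_{t'}|>\varepsilon\lambda$ with $t'\in J$, then two sites satisfy $|z_{t'}|+|z_{t''}|>(2+\varepsilon)\lambda$. This has probability $O(\Delta\rho^c)$.
- Otherwise $\sigma z_t>\lambda/2$, and a sum $\pm z_{t'}\pm z_{t''}$ that is negatively correlated with $\sigma z_t$ exceeds $2\lambda$. By Slepian's inequality the probability is at most $e^{-\lambda^2/8}e^{-\lambda^2/(1+r)}$.

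A union bound over positions costs only a power of $\lambda$, so all three cases can be discarded. This proves (9) and part 1.

### Repeated unit roots

We first describe a gluing procedure valid for all $m\ge1$. Fix a cap $\bar n\ge1$. For the $j$-th knot $t_j$, let $d_j$ be the distance to the nearest other knot. Let $n_j$ be the largest power of two not exceeding $\max\{1,\min(\bar n,d_j/2)\}$. The cutoffs $\chi^j=\chi_{n_j}(\cdot-t_j)$ have disjoint supports.

If $|p^j|\le\lambda\chi^j$ and $p^j(t_j)=\lambda s_{t_j}$, then
$$p=\Big(1-\sum_j\chi^j\Big)p^{(\lambda)}+\sum_jp^j$$
is feasible. Its residual is the sum of a background term and the *local residuals* $\chi^jg-Mp^j$, whose supports have bounded overlap. We apply Lemma 3 conditionally on $s$ and use $\mathbb P(d_j=i)\le2\rho$ for a typical knot. The background term then has mean square per site at most
$$C\big(\xi^{-1}+\lambda^2\rho\,\mathbb En_j^{1-2m}\big),\qquad\text{where}\quad\mathbb En_j^{1-2m}\le C\Big(\bar n^{1-2m}+\rho\sum_{i\le2\bar n}i^{1-2m}\Big).\tag{11}$$

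Now let $m\ge2$, and let $e^{i\omega}$ be a root of multiplicity $m$. Take $\bar n=\rho^{-2/5}$ and
$$p^j(t)=\lambda s_{t_j}\chi^j(t)\cos\omega(t-t_j).$$
The local residual has mean squared norm at most $C(\bar n+\lambda^2n_j^{1-2m})$, and $\mathbb En_j^{1-2m}\le C\rho$. Thus
$$R(\lambda)\le C\big(\lambda^{-2/(2m-1)}+\lambda^2\rho^2+\rho^{3/5}\big).$$
Choosing $\lambda^2=\rho^{-2+1/m}$ gives $\alpha_c\le C\rho^{1/m}$. For smaller $\lambda$, (4) gives $R(\lambda)\ge c\rho^{1/m}$. For larger $\lambda$, (3) gives the same bound. This proves part 3.

The loss is caused by rare pairs of nearby knots. The corresponding gap dependence for higher differences appears in the denoising bounds of [12,13].

### Simple unit roots

The exponent 4 in the definition of a return time has a simple origin. At a knot, $p$ touches its bound $\lambda$, and the best $\lambda$ is about $\rho^{-1/2}$. After $t$ steps the undamped modes leave a slack of order $\lambda\langle\!\langle t\theta\rangle\!\rangle^2$, while the noise has moved $p$ by about $\sqrt t$. The constraint matters when the slack is the smaller of the two. We shall see that each such time scale costs one unit of squared residual per unit of $\ln t$.

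#### The structure of the return times

Put $w=L^{10}$ and $\varepsilon_T=(\rho T)^{1/4}$. Consider the lattice
$$\Lambda=\{(t,t\theta-n):t\in\mathbb Z,\ n\in\mathbb Z^d\},$$
and write $|y|$ for the sup-norm on $\mathbb R^d$. We follow its points through a growing family of boxes, in the spirit of the parametric geometry of numbers [15].

**Lemma 4.** *There are at most $2d+4$ disjoint closed intervals $I=[T_-,T_+]\subset[w,1/(\rho w)]$ that cover $[1,1/\rho]$ up to logarithmic length $O(\ln L)$. Each is of one of two types.*

- *Nonresonant: $\langle\!\langle t\theta\rangle\!\rangle\ge w\varepsilon_t$ for every integer $t\in I$.*
- *Resonant: there is $\beta\in\mathbb R^d$ such that, for each real $x\in I$, the point $(x,x\beta)$ is a convex combination of points $(t,y)\in\Lambda$ with $|t-x|\le Cx/w$ and $|y|\le C\varepsilon_x/w$.*

*Moreover,*
$$H(\rho)=\sum_{I\text{ resonant}}\ln(T_+/T_-)+O(\ln L),\qquad H(\rho)\ge cL.\tag{12}$$

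*Proof.* Let $K_T=[-T,T]\times[-\varepsilon_T,\varepsilon_T]^d$ and $U_T=\operatorname{span}(\Lambda\cap K_T)$. The spaces $U_T$ increase with $T$, so they change at most $d+1$ times. For each such space $U$, choose $\beta_U$ of least norm with $(1,\beta_U)\in U$. Set $|\beta_U|=\infty$ if no such vector exists.

Remove from $[w,1/(\rho w)]$ all $T$ strictly within a factor $w^5$ of a change. Remove also all $T$ for which $\varepsilon_T/w<|\beta_U|T<w\varepsilon_T$ for some $U$. We have removed at most $2d+3$ open intervals, each of logarithmic length $O(\ln w)$.

Note that $K_{T/w^4}\subset w^{-1}K_T$ and $wK_T\subset K_{w^4T}$. On each remaining component there is therefore one space $U$ spanned both by $\Lambda\cap w^{-1}K_T$ and by $\Lambda\cap wK_T$. With $\beta=\beta_U$, one of two alternatives holds throughout the component.

- Suppose $|\beta|T\ge w\varepsilon_T$. A lattice point $(t,y)$ with $t\in I$ and $|y|<w\varepsilon_t$ would lie in $U$, forcing $|y|\ge|\beta|t\ge w\varepsilon_t$. The component is thus nonresonant.
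- Suppose $|\beta|T\le\varepsilon_T/w$. Choose a basis of $U$ in $\Lambda\cap w^{-1}K_x$. The point $(x,x\beta)$ lies in a cell of the lattice generated by this basis. The vertices of that cell show that the component is resonant.

Every dyadic block inside a resonant interval contains a return time, and a nonresonant interval contains none. This gives the first part of (12).

For the second part, consider the ranges $[T_1,T_2]=[\rho^{-1+u},\rho^{-1+u/(d+4)}]$ with $u=(d+4)^{-2i}$ and $1\le i\le2d+4$. Each removed interval meets at most one range, so some range lies in a single component.

Suppose that component is nonresonant. Then $|\beta|\ge\varepsilon_{T_1}/T_1=\rho^{1-3u/4}$, so every point of $\Lambda\cap K_{T_2}$ has $|t|\le\rho^{-1+3u/4}$. But the pigeonhole principle gives at least $cT_2\varepsilon_{T_2}^d=c\rho^{-1+u/4}$ such points with distinct $t$. This is impossible, so the range is resonant and $H\ge cL$. ∎

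#### Reduction to a Brownian path

Partial fractions give
$$\frac1{a(z)}=\sum_\zeta\frac{c_\zeta}{z-\zeta}+h(z),$$
where $h$ is analytic near the unit circle. We also write $h$ for the exponentially decaying filter $h(S)$. Normalize $a$ so that $\sum_\zeta|c_\zeta|^2=1$.

For a real sequence $f$, define $Z^f_\zeta(0)=0$ and $\nabla Z^f_\zeta(t)=\zeta^{-t-1}f_t$. Put
$$Q^f(t)=\sum_\zeta c_\zeta\zeta^tZ^f_\zeta(t)+(hf)_t,\qquad X^f(t)=\sum_\zeta c_\zeta Z^f_\zeta(t).$$
These sequences are real, and $MQ^f=f$. Conversely, if $|p|\le\lambda$ and $f=Mp$, then
$$p_t=Q^f(t)+\sum_\zeta b_\zeta\zeta^t,\qquad|b_\zeta|\le C\lambda.\tag{13}$$
Indeed, apply the polynomial $a(S)/(S-\zeta)$ to $p$ and call the result $Y_\zeta$. Then $|Y_\zeta|\le C\lambda$, $(S-\zeta)Y_\zeta=f$ and $p=\sum c_\zeta Y_\zeta+hf$. So (13) holds with $b_\zeta=c_\zeta Y_\zeta(0)$.

We have $\nabla X^f(t)=\gamma_tf_t$, where $\gamma_t=\sum_\zeta c_\zeta\zeta^{-t-1}$. Define $\tau_0=0$ and $\tau_{t+1}-\tau_t=\gamma_t^2$. Summing geometric series gives $\tau_t=t+O(1)$. After enlarging the probability space,
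$$X^g(t)=B(\tau_t)$$
for a two-sided standard Brownian motion $B$.

Let $\hat B$ be the least concave majorant of $B$, taken separately on each half-line [16]. It inherits Brownian scaling, and $\hat B(1)$ and $\hat B'(1)$ have all moments. On $(0,\infty)$, the positive measure $-d\hat B'$ is carried by $\{\hat B=B\}$. Also
$$\mathbb E\hat B'(x)^2=\frac1{2|x|}.\tag{14}$$
To see this, note that by scaling $\hat B'(1)^2$ has the law of the maximizer of $B(x)-x$ on $[0,\infty)$. By Sparre Andersen's identity its mean is $\int_0^\infty\mathbb P(B(x)>x)\,dx=\frac12$. Formula (14) is the continuous counterpart of the harmonic-number formula for monotone cones [6].

#### Upper bound

Use the gluing procedure with $\lambda^2=\bar n=\rho^{-1}L^{-1/2}$. We describe $p^j$ for a positive knot at the origin, with radius $n_*=n_j$. For a negative knot, apply the construction to $-g$ and change the sign.

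Put $\kappa(t)=d^{-1}\sum_\zeta\zeta^t$ and $\psi_n=\chi_{2n}-\chi_n$. On the integers, $\chi_{n_*}=\mathbf 1_{\{0\}}+\sum_{n<n_*}\psi_n$, where $n$ runs over powers of two. We take
$$p^j=\lambda\chi_{n_*}\kappa+\sum_{n<n_*}\psi_nu^n,\qquad\text{with }\ |\lambda\kappa+u^n|\le\lambda\ \text{ on }\operatorname{supp}\psi_n.\tag{15}$$
This sequence is admissible in the gluing procedure. Its local residual is
$$g_0\mathbf 1_{\{0\}}-\lambda M(\chi_{n_*}\kappa)+\sum_{n<n_*}\big(\psi_ng-M(\psi_nu^n)\big).\tag{16}$$
The second term has squared norm at most $C\lambda^2/n_*$.

The *default choice* $u^n=p^{(\sqrt n)}-\sqrt n\,\kappa$ always satisfies (15). By Lemma 3, the corresponding summand of (16) has a norm with bounded fourth moment. These summands have bounded overlap, so the default costs $O(1)$ per dyadic scale. We use it at all scales when $d_j<2\bar n$.

For the remaining knots we make a better choice. Fix an interval $I=[T_-,T_+]$ of Lemma 4. If $I$ is nonresonant, set $e^I=0$. If it is resonant, put
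$$\phi(x)=\hat B(x)+L^{-1}\sqrt{|x|}\qquad(T_-/2\le|x|\le T_+).$$
Extend $\phi$ linearly to $\phi(0)=0$, and as a constant beyond each of $\pm T_+$. Define $e^I_t=(\phi(\tau_{t+1})-\phi(\tau_t))/\gamma_t$, with $e^I_t=0$ if $\gamma_t=0$. Then $X^{e^I}(t)=\phi(\tau_t)$. By (14) and Cauchy–Schwarz,
$$\mathbb E\|e^I\|^2\le\mathbb E\!\int\phi'^2\le\ln(T_+/T_-)+C,\qquad\mathbb E(e^I_t)^2\le\frac C{1+|t|}.\tag{17}$$

Put $f=g-e^I$. Gaussian tail bounds for $g$ and Markov's inequality for $\|e^I\|$ show that, with probability $1-O(1/L)$,
$$|Z^f_\zeta(t)|\le L\sqrt{|t|},\qquad|(hf)_t|\le L\qquad\text{for all }I,\ \zeta\text{ and }|t|\le1/\rho.\tag{18}$$
On this event, use $u^n=Q^f$ for every $n$ with $[n/2,4n]\subset I$. Use the default at the $O(\ln L)$ scales not assigned to any $I$. If (18) fails, use the default everywhere.

We check (15). For $t\in\operatorname{supp}\psi_n$, choose $\sigma=\pm1$ with $\sigma\kappa(t)=|\kappa(t)|$, and put $D=\max_\zeta|\zeta^t-\sigma|$. Then $1-|\kappa(t)|\ge D^2/(2d)$. Since $|Q^f(t)|\le CL\sqrt{|t|}\le\lambda$, it is enough to show that $\sigma Q^f(t)\le\lambda D^2/(2d)$.

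- If $I$ is nonresonant, then $D\ge c\langle\!\langle2t\theta\rangle\!\rangle\ge cw\varepsilon_{|t|}$. So $\lambda D^2\ge cw^2L^{-1/4}\sqrt{|t|}$, which is much larger than $|Q^f(t)|$.
- If $I$ is resonant, then $X^f(t)\le-L^{-1}\sqrt{|\tau_t|}$. By (18),
$$\sigma Q^f(t)\le X^f(t)+CDL\sqrt{|t|}+L\le\frac{\lambda D^2}{2d}+\Big(X^f(t)+\frac{CL^2|t|}\lambda+L\Big).$$
The bracket is negative for $w\le|t|\le1/(\rho w)$.

Now let $\Psi_I$ be the sum of the $\psi_n$ assigned to $I$. Their contribution to (16) is
$$\Psi_Ie^I+\big(\Psi_IMQ^f-M(\Psi_IQ^f)\big).$$
By (17), $\mathbb EQ^f(t)^2\le C(1+|t|)$. The function $\Psi_I$ varies only at two scales $n$, where its slope is $O(1/n)$. The term in parentheses therefore has mean squared norm $O(1)$.

Since $\sum_I\Psi_I\le1$, formulas (12) and (17) show that the main term $\sum_I\Psi_Ie^I$ has mean squared norm at most $H+O(\ln L)$. The main terms of different knots have disjoint supports.

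By (11), $\lambda^2\mathbb En_j^{-1}\le CL^{1/2}$. The failure of (18) costs at most $CL\cdot L^{-1/2}$ per knot, by Cauchy–Schwarz. Knots with $d_j<2\bar n$ form a fraction $O(L^{-1/2})$, and their default terms cost $O(L)$ each. Hence everything except the main terms, including the background, has mean square $O(\rho L^{1/2})$ per site. The triangle inequality gives
$$\alpha_c\le R(\lambda)\le\rho\big(H+O(L^{3/4})\big).\tag{19}$$

#### Lower bound

Let $\lambda$ minimize $R$. By (19), $R(\lambda)\le C\rho L$, so (3) gives $\lambda^2\le CL/\rho$. Take the stationary triple of Proposition 1, and put $e=g-Mp$ and $f=g-e$.

Let $T=\lfloor1/(\rho L)\rfloor$. Let $\mathcal K$ be the event that the origin is the only knot in $[-2T,2T]$, so that $\mathbb P(\mathcal K)=\rho(1-O(1/L))$. Write $\mathbb E'$ for expectation given $\mathcal K$, and put $\mathcal E^2=\sum_{|t|\le T}e_t^2$. Windows of radius $T$ around such knots are disjoint. By stationarity,
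$$\mathbb P(\mathcal K)\,\mathbb E'\mathcal E^2\le R(\lambda).\tag{20}$$
In particular $\mathbb E'\mathcal E^2\le CL$. The same argument gives $\mathbb E'\sum_{|t|\le T}(he)_t^2\le CL$.

Multiplying $g$ and $p$ by $s_0$, we may assume $p_0=\lambda$. Conditionally on $\mathcal K$, the sequence $g$ is still i.i.d. standard normal. Let $\phi$ now be the piecewise linear function with $\phi(\tau_t)=X^e(t)$ for $|t|\le T$. It satisfies
$$\int\phi'^2\le\mathcal E^2,\qquad|\phi(x)-\phi(x')|\le\mathcal E\sqrt{|x-x'|},\qquad\phi(0)=0 .$$

Let $\mathcal G$ be the event on which, throughout the window,
$$\mathcal E\le L,\quad|(hf)_t|\le L,\quad|Z^f_\zeta(t)|\le L\sqrt{|t|},\quad|B(x)-B(x')|\le L\sqrt{1+|x-x'|}.$$
By Markov's inequality and Gaussian tail bounds, $\mathcal G$ has conditional probability $1-O(1/L)$. We work on this event.

Fix a resonant interval $I$ and a real $x$ with $|x|\in I$. By Lemma 4 and the symmetry of $\Lambda$, the point $(x,x\beta)$ is a convex combination of nearby lattice points $(t,y)$. For each of them, expand $\zeta^t=e^{2\pi iy_\zeta}$ in (13):
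$$0\ge p_t-p_0=X^f(t)+\operatorname{Re}\sum_\zeta2\pi i\,b_\zeta y_\zeta+O\big(|y|L\sqrt{|x|}+\lambda|y|^2+L\big).$$
Also $X^f(t)=B(x)-\phi(x)+O(L\sqrt{|x|/w})$. All these errors are $o(L^{-1}\sqrt{|x|})$.

The term linear in $y$ need not be small. However, taking the convex combination replaces $y$ by exactly $x\beta$. We obtain
$$\phi(x)\ge B(x)+vx-L^{-1}\sqrt{|x|}\qquad(|x|\in I),\tag{21}$$
where the random number $v$ depends on $I$ but is the same for both signs of $x$.

Let $\Gamma$ be 1 plus the sum, over all points $x=\pm T_\pm$ of resonant intervals, of
$$\sqrt{|x|}\,|\hat B'(x)|+\big(|B(x)|+\hat B(x)\big)/\sqrt{|x|}.$$
All moments of $\Gamma$ are bounded uniformly in $\rho$. Applying (21) at $x=\pm T_+$ gives $|v|\sqrt{T_+}\le\mathcal E+\Gamma$.

Write $d\nu=-d\hat B'$ on the positive half-line. Convexity and integration by parts give
$$\int_I\phi'^2\ge\int_I\hat B'^2+2\Big[(\phi-\hat B)\hat B'\Big]_{T_-}^{T_+}+2\int_I(\phi-\hat B)\,d\nu .$$
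The boundary term is $O((\mathcal E+1)\Gamma^2)$. In the last integral $\hat B=B$, so (21) applies. Integration by parts also gives
$$\int_Ix\,d\nu\le\hat B(T_+),\qquad\mathbb E'\!\int_I\sqrt x\,d\nu\le CL.$$

Treat the negative half-line in the same way, and sum over the resonant intervals. On $\mathcal G$ we get
$$\mathcal E^2\ge W-C(\mathcal E+1)\Gamma^2-\Theta,\qquad W=\sum_{I\text{ resonant}}\int_{|x|\in I}\hat B'(x)^2dx,$$
where $\Theta\ge0$ and $\mathbb E'\Theta\le C$.

By (12) and (14), $\mathbb E'W=H+O(\ln L)$. By scaling, $\mathbb E'W^2\le CL^2$. Cauchy–Schwarz bounds both $\mathbb E'[W;\mathcal G^c]$ and $\mathbb E'(\mathcal E+1)\Gamma^2$ by $C\sqrt L$. Hence $\mathbb E'\mathcal E^2\ge H-C\sqrt L$, and (20) gives
$$\alpha_c\ge\rho\big(H-C\sqrt L\big).$$
Together with (12) and (19), this proves part 2 and completes the proof of the Theorem. ∎

### Arithmetic assessment of $\alpha_c$

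We prove the Corollary by evaluating $H$.

(a) All multiples of a common period up to $1/\rho$ are return times. Thus $H=L+O(1)$.

(b) There is an integer $Q\ge1$ such that $\langle\!\langle t\vartheta\rangle\!\rangle\le\langle\!\langle t\theta\rangle\!\rangle$ and $\langle\!\langle Qt\theta\rangle\!\rangle\le C\langle\!\langle t\vartheta\rangle\!\rangle$. By the hypothesis, every return time is at least $\rho^{-q/(q+4)+o(1)}$.

Conversely, fix $\varepsilon>0$ and let $\rho^{-q/(q+4)-\varepsilon}\le T\le1/(Q\rho)$. Dirichlet's theorem gives $1\le t\le T$ with $\langle\!\langle t\vartheta\rangle\!\rangle\le CT^{-1/q}$. The hypothesis forces $t\ge T^{1-o(1)}$, so $Qt$ is a return time. Each of the boundedly many nonresonant intervals therefore occupies logarithmic length $o(L)$ in this range. By (12), $H\sim\big(1-\frac q{q+4}\big)L$.

(c) Let $Q_n$ be the continued fraction denominators of $\vartheta$. Choose $n$ with $Q_n\le\rho^{-1/5}<Q_{n+1}$. The standard estimates for convergents [14] give three facts.

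- For $1\le t<Q_n$ we have $\langle\!\langle t\vartheta\rangle\!\rangle>1/(2Q_n)$. There is thus no return time below $Q_n/16$.
- Any $Q_{n+1}$ consecutive integers contain a $t$ with $\langle\!\langle t\vartheta\rangle\!\rangle\le2/Q_{n+1}$. Every dyadic block in $[16Q_{n+1},1/\rho]$ thus contains a return time.
- For $t<Q_{n+1}/2$ we have $\langle\!\langle t\vartheta\rangle\!\rangle\ge t/(2Q_nQ_{n+1})$, and multiples of $Q_n$ attain this bound within a factor 2. Up to $O(1)$ blocks, the blocks counted between $Q_n$ and $Q_{n+1}$ are thus those with $t\le1/\rho$ and $t^3\le\rho(Q_nQ_{n+1})^4$.

Write $Q_n=\rho^{-x}$ and $Q_{n+1}=\rho^{-y}$. Adding the logarithmic lengths gives
$$\frac HL=\operatorname{median}\Big\{1-y,\ \frac{2+x+y}3,\ 1-x\Big\}+O(1/L).$$

For fixed $n$ the ratio $u=y/x$ is fixed, and $x$ ranges over $(1/(5u),1/5]$ as $\rho$ varies. The median has minimum $(3u+1)/(4u+1)$, at $x=1/(4u+1)$. It has maximum $(u+3)/(u+4)$, at $x=1/(u+4)$. The first value decreases with $u$ and the second increases. Since $\limsup_n\ln Q_{n+1}/\ln Q_n=\mu-1$, the claim follows. ∎

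## Summary and discussion

For the sources (7) and the scheme (2), we have obtained the leading term of $\alpha_c$ as $\rho\to0$ whenever no unit root is repeated, and its order in all other cases. No replica ansatz is needed. In this class, the absence of unit roots is necessary and sufficient for the law $2\rho\ln(1/\rho)$, and every filter of degree $k\ge1$ departs from the exact curve (1).

Correlation can move the limit far in either direction. Many rationally independent undamped modes make the leading constant arbitrarily small, while a single repeated unit root changes the exponent. For the SAR(1) source, $\alpha_c/\alpha_0\to1/2$. The disadvantage of sparse differences observed in [5] at $\rho=1/2$ therefore turns into an advantage at small density.

The filter is fixed in all our limits, and the error terms are not uniform in it. We have not determined a leading constant for $m\ge2$, and we do not settle universality for arbitrary measurement matrices. The crossover between the first two regimes, for weakly damped modes whose damping vanishes with $\rho$, also remains open.

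## References

[1] D. L. Donoho, *Discrete Comput. Geom.* **35** (2006) 617; D. L. Donoho and J. Tanner, *J. Amer. Math. Soc.* **22** (2009) 1.

[2] Y. Kabashima, T. Wadayama and T. Tanaka, *J. Stat. Mech.* (2009) L09003.

[3] M. Bayati, M. Lelarge and A. Montanari, *Ann. Appl. Probab.* **25** (2015) 753.

[4] *A projection criterion for Gaussian phase transitions in basis pursuit*, arXiv:2612.44452.

[5] K. Takeda and Y. Kabashima, *Statistical mechanical assessment of a reconstruction limit of compressed sensing: Toward theoretical analysis of correlated signals*, arXiv:1008.5274.

[6] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Inf. Inference* **3** (2014) 224.

[7] D. Donoho, I. Johnstone and A. Montanari, arXiv:1111.1041.

[8] B. Zhang, W. Xu, J.-F. Cai and L. Lai, arXiv:1509.04376.

[9] J.-F. Cai and W. Xu, arXiv:1301.6791.

[10] M. Genzel, M. März and R. Seidel, arXiv:2001.09952.

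[11] M. Genzel, G. Kutyniok and M. März, arXiv:1710.04952.

[12] A. Guntuboyina, D. Lieu, S. Chatterjee and B. Sen, arXiv:1702.05113.

[13] F. Ortelli and S. van de Geer, arXiv:1904.10871.

[14] W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics 785, Springer (1980).

[15] W. M. Schmidt and L. Summerer, *Acta Arith.* **140** (2009) 67.

[16] P. Groeneboom, *The concave majorant of Brownian motion*, *Ann. Probab.* **11** (1983) 1016.
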